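# Reasoning for meta-modelling over non-well-founded sets: decidability, undecidability and the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motz, Rohrer and Severi interpret meta-modelling axioms over well-founded sets, and remark that a non-well-founded set theory could be used instead. There are four classical theories of this kind, named after Boffa, Finsler, Scott and Aczel. We ask whether the choice matters for consistency. For the logic $\mathcal{ALCQM}$ itself it does not, but it does once membership is available as a role. For $\mathcal{ALCQM}$ extended with a membership role, inverse roles and role inclusions, we prove that consistency is decidable under Boffa's axiom and undecidable under each of the other three. We also give an ontology of 26 axioms, whose only roles are membership and its converse, that is consistent under Scott's axiom if and only if the continuum hypothesis fails. Under the axioms of Boffa and Aczel, forcing cannot change whether an ontology is consistent.

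**Keywords:** Description Logic, Meta-modelling, Anti-foundation axioms, Consistency, Decidability, Continuum hypothesis

## 1 Introduction

One ontology may treat *river* as an individual while another treats *River* as a concept. The logic $\mathcal{ALCQM}$ of Motz, Rohrer and Severi [15] connects them by the axiom $river =_{\mathsf m} River$, which makes the individual denote the set of all rivers. Such axioms can force a set to belong to itself. The semantics of [15] then declares the ontology inconsistent, and a footnote explains that this is a modelling decision: one could have worked in a non-well-founded set theory.

*In which one?* The classical candidates all admit circular sets, but they disagree on when two such sets are equal [1].

**Example 1.** Consider the axioms $river =_{\mathsf m} River$, $lake =_{\mathsf m} Lake$, $River(river)$, $Lake(lake)$ and $river\neq lake$. They have a model in each of the four theories, since we can tell the two sets apart by putting an atom in one of them.

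**Example 2.** Suppose we add that each of the two sets has only one member. Then *river* and *lake* are different solutions of $x=\{x\}$. Boffa's theory has many solutions, while the other three have exactly one.

Example 2 needs a role that relates a set to its members, as the converse of `rdf:type` does in OWL Full. In this paper we add this role, together with inverse roles and role inclusions, and call the resulting logic $\mathcal{ALCHIQM}^{\in}$. We prove the following.

1. Under Boffa's axiom, consistency is decidable (Theorem 1).
2. Under the axioms of Finsler, Scott and Aczel, consistency is undecidable, even for a fixed Tbox and Mbox. The inconsistent ontologies cannot even be recursively enumerated (Theorem 2 and Corollary 1).
3. Under Scott's axiom, for every $n\geq1$ there is an ontology that is consistent if and only if $2^{\aleph_0}\geq\aleph_n$ (Theorem 3). Under the axioms of Boffa and Aczel, every consistent ontology has a countable model and consistency is unaffected by forcing (Theorem 4).

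The first two results locate the source of undecidability. Circular membership, extensionality and counting are decidable together. Undecidability appears when isomorphic sets are required to be equal.

**Related Work.** The well-founded semantics of [15] was extended to $\mathcal{SHIQ}$ in [16]. Martínez, Rohrer and Severi prove that $\mathcal{ALCM}$ is ExpTime-complete [12]. These logics have no membership role.

Zalewski and Hitzler argue for extensional meta-modelling without well-foundedness [18]. They show that in many cases it does not raise the complexity of reasoning, and they sketch its relation to non-well-founded sets. Our Proposition 1 is an observation in the same spirit, for which we claim no novelty.

Motik proves that the meta-modelling of OWL Full is undecidable, owing to the free use of the built-in vocabulary [14]. A membership role alone need not have this effect. Kubincová, Kľuka and Homola add an instantiation role to $\mathcal{SROIQ}$, with a HiLog-style semantics, and keep decidability [11]. Giordano and Policriti extend $\mathcal{ALC}$ with a power-set constructor over transitive, possibly circular domains, and obtain an ExpTime upper bound [6]. In both approaches, different objects may have the same members. Theorem 1 imposes extensionality on all sets, named or not. We know of no earlier comparison of the anti-foundation axioms by the decidability or absoluteness of a Description Logic.

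Our proofs use several known ideas. Theorem 1 uses a finite core in the manner of the kings and court of two-variable logic [8], and it combines two semi-decision procedures as in [17]. Diophantine equations are encoded by sizes of predicates in [4], and polynomial upper bounds on such sizes arise in [7]. Our new ingredient is a quadratic *lower* bound, obtained from sets that belong to each other. Graphs of such sets were studied by Adam-Day, Howe and Mennuni [2], who interpret fragments of ZFC in them using full first-order logic. The coding of streams by circular sets is standard [3]. Dependence on set theory is familiar for logics with an equicardinality quantifier [9], whereas our logic has only finite number restrictions.

**Organization of the paper.** Section 2 presents the example behind the undecidability proof. Section 3 defines the logic and its four semantics. Section 4 gives the decision procedure for Boffa's axiom, and Section 5 proves undecidability for the other axioms. Section 6 deals with the continuum hypothesis. Section 7 lists open problems.

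## 2 Case Study on River Stretches

Divide each river into stretches, and equate each stretch with the set of things adjacent to it. All rivers end in the sea $t$, which is an atom. A river with three stretches is then a solution of

$$x_1=\{t,x_2\},\qquad x_2=\{x_1,x_3\},\qquad x_3=\{x_2\}.$$

Under Boffa's axiom there can be many such rivers. Under the other axioms there is only one river of each length, so $k$ rivers need at least $1+2+\dots+k$ stretches. For instance, three rivers with five stretches in total are possible only under Boffa's axiom, with lengths 1, 2 and 2.

On the other hand, by extensionality there are at most $1+2+\dots+k$ sets that consist of one or two of the $k$ river mouths. If an ontology assigns a different such set to every stretch, there are exactly $k(k+1)/2$ stretches. Section 5 turns this into multiplication.

## 3 $\mathcal{ALCHIQM}^{\in}$

We reserve a role name $\mathsf{has}$ and a concept name $\mathsf{Set}$. A *role* is a role name or its inverse, and we write $\mathsf{in}$ for $\mathsf{has}^-$. Concepts are given by

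$$C,D::=A\mid\top\mid\bot\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\forall R.C\mid\exists R.C\mid{\geq}n\,R.C\mid{\leq}n\,R.C .$$

An *ontology* $\mathcal O=(\mathcal T,\mathcal A,\mathcal M)$ consists of three finite sets:

- a Tbox of statements $C\sqsubseteq D$ and $R\sqsubseteq S$;
- an Abox of statements $C(a)$, $R(a,b)$, $a=b$ and $a\neq b$;
- an Mbox of statements $a=_{\mathsf m}A$, where $A$ is a concept name.

As in [6], the intended domains are transitive: the members of an element of the domain are also in the domain. We describe them as graphs, so that all our results are theorems of ZFC.

**Definition 1 (Membership Structure).** A *membership structure* is a non-empty set $\Delta$, partitioned into *atoms* and *sets*, together with a subset $\mathrm{mem}(x)\subseteq\Delta$ for each $x\in\Delta$. Atoms have no members. The *cone* of $x$ is the least subset of $\Delta$ that contains $x$ and is closed under taking members.

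**Definition 2 (Bisimulation).** A relation $Z$ on $\Delta$ is a *bisimulation* if every $(x,y)\in Z$ satisfies one of the following:

- $x$ and $y$ are the same atom;
- $x$ and $y$ are sets, every $u\in\mathrm{mem}(x)$ has some $v\in\mathrm{mem}(y)$ with $(u,v)\in Z$, and every $v\in\mathrm{mem}(y)$ has some $u\in\mathrm{mem}(x)$ with $(u,v)\in Z$.

It is *bijective* if, in the second case, $Z$ always contains a bijection from $\mathrm{mem}(x)$ onto $\mathrm{mem}(y)$.

**Definition 3 (The Four Semantics).** A membership structure is

- *Boffa* if sets with the same members are equal;
- *Finsler* if it is Boffa, and $x=y$ whenever some isomorphism between their cones maps $x$ to $y$ and fixes every atom;
- *Scott* if every bijective bisimulation is contained in the identity;
- *Aczel* if every bisimulation is contained in the identity.

For structures without atoms, these conditions describe the transitive sets, up to isomorphism, under the axioms BAFA, FAFA, SAFA and AFA respectively [1, 5]. (The axiom AFA was first studied by Forti and Honsell.) Scott's condition is usually phrased with trees: two elements are related by a bijective bisimulation exactly when their unfoldings are isomorphic. We have

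$$\text{Aczel}\Rightarrow\text{Scott}\Rightarrow\text{Finsler}\Rightarrow\text{Boffa}.$$

For the middle implication, an isomorphism of cones that fixes atoms is a bijective bisimulation. So is the identity together with a pair of sets that have the same members.

**Definition 4 (Model).** Let X be one of the four names. An *X-model* of $\mathcal O$ is an ordinary model $\mathcal I$ of $(\mathcal T,\mathcal A)$, on the domain of an X-structure, such that:

1. $\mathsf{Set}^{\mathcal I}$ consists of the sets, and $\mathsf{has}^{\mathcal I}=\{(x,y)\mid y\in\mathrm{mem}(x)\}$;
2. for each $a=_{\mathsf m}A$ in $\mathcal M$, the element $a^{\mathcal I}$ is a set and $\mathrm{mem}(a^{\mathcal I})=A^{\mathcal I}$.

The ontology is *X-consistent* if it has an X-model.

Without the reserved symbols the four notions of consistency agree. In particular, they agree on $\mathcal{ALCQM}$.

**Proposition 1.** *If $\mathsf{has}$, $\mathsf{in}$ and $\mathsf{Set}$ do not occur in $\mathcal O$, the following are equivalent.*

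1. *$\mathcal O$ is Boffa-consistent.*
2. *$(\mathcal T,\mathcal A)$ has an ordinary model $\mathcal I$ such that $a^{\mathcal I}=b^{\mathcal I}\Leftrightarrow A^{\mathcal I}=B^{\mathcal I}$ for all $a=_{\mathsf m}A$ and $b=_{\mathsf m}B$ in $\mathcal M$.*
3. *$\mathcal O$ is Aczel-consistent.*

*Proof.* The implications from 3 to 1 and from 1 to 2 are immediate. Assume 2. Let $\mathcal J$ be the disjoint union of two copies of $\mathcal I$, with the individuals in the first copy. It is a model of $(\mathcal T,\mathcal A)$. For each $a=_{\mathsf m}A$, make $a^{\mathcal J}$ a set with members $A^{\mathcal J}$, and make all other elements atoms. By 2, this is well defined and any two different sets differ on an element of the second copy. That element is an atom, so no bisimulation relates the two sets. ∎

The next lemma lets us build the circular part of a model first and adjoin any missing sets afterwards.

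**Lemma 1 (Adjoining Sets).** *Extend an Aczel (respectively Scott) structure by new sets, leaving the members of old elements unchanged. Suppose the result is Boffa and has no infinite descending membership sequence of new elements. Then it is Aczel (respectively Scott).*

*Proof.* Let $Z$ be a (bijective) bisimulation that relates two different elements $x,y$. Both are sets, and $\mathrm{mem}(x)\neq\mathrm{mem}(y)$. So $Z$ relates some $u\in\mathrm{mem}(x)$ to some $v\in\mathrm{mem}(y)$ with $u\neq v$. Repeating this step, we reach a pair of different old elements. But the restriction of $Z$ to old elements is a (bijective) bisimulation of the old structure, a contradiction. ∎

## 4 Checking Consistency under Boffa's Axiom

Being a Boffa model of $\mathcal O$ is expressed by a first-order sentence $\varphi_{\mathcal O}$, so inconsistency is semi-decidable. Since models may have to be infinite, we need finite certificates for consistency.

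Fix $\mathcal O$, and consider only its symbols and the reserved ones. A *label* is a set $\lambda$ of roles, and $\lambda^-$ is the set of their inverses. In an interpretation, the label of a pair $(x,y)$ is the set of roles that contain it. An *edge* is a pair with non-empty label. Loops count as edges.

**Definition 5 (Blueprint).** A *blueprint* consists of the following finite data.

1. A non-empty set of *colours*, each declared *single* or *infinite* and each carrying a set of concept names. Some single colours are *hubs*, and each individual is assigned a hub.
2. Labels $\rho(c,c')$ for all colours $c,c'$, with $\rho(c',c)=\rho(c,c')^-$. The label $\rho(c,c')$ is empty unless both colours are single or one of them is a hub.
3. A set of *kinds*, with an involution $k\mapsto k^-$ and labels $\lambda(k)$ such that $\lambda(k^-)=\lambda(k)^-$.
4. Numbers $d_k(c)\in\mathbb N$, which are zero when $c$ is a hub. For every kind $k$, some infinite colour $c$ has $d_k(c)>0$.

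**Definition 6 (Realization).** A *realization* of a blueprint is a countable coloured set in which each single colour occurs once and each infinite colour occurs infinitely often. The elements of single colour form the *core*. For each kind $k$ there is an irreflexive relation $E_k$, whose pairs are the *links of kind $k$*. We require that:

- the $E_k$ are pairwise disjoint, and $E_{k^-}$ is the converse of $E_k$;
- every element of colour $c$ has exactly $d_k(c)$ outgoing links of kind $k$;
- the undirected graph of links is a forest, with at most one core element in each tree.

A realization determines an interpretation. Concept names and individuals are read off the colours. A link of kind $k$ has label $\lambda(k)$, and any other pair has the label that $\rho$ gives to its colours. Note that links occur only where $\rho$ is empty.

**Lemma 2.** *Every blueprint $\beta$ has a realization. Its realizations are the countable models of a first-order theory $\mathrm{Th}(\beta)$ whose axioms can be enumerated effectively from $\beta$.*

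*Proof.* Take a suitably coloured set and process its elements in turn. While the current element $x$ lacks a link of kind $k$, link it to an element $y\neq x$ that has no links yet and has an infinite colour $c$ with $d_{k^-}(c)>0$. Such a $y$ exists, since only finitely many links have been made. Each step attaches an isolated element outside the core, so the last condition of Definition 6 is maintained.

For the theory, use predicates for colours and kinds. Axiom schemes say that the infinite colours are infinite, that there are no cycles of links, and that no path of links joins two core elements. The other conditions, and the definition of the interpretation, take finitely many sentences. ∎

**Lemma 3 (Extraction).** *If $\mathcal O$ is Boffa-consistent, there is a blueprint all of whose realizations are Boffa models of $\mathcal O$.*

*Proof.* By the Löwenheim–Skolem theorem, $\mathcal O$ has a countable Boffa model $\mathcal I$. Let $m\geq2$ exceed all numbers in $\mathcal O$. The *type* of an element records whether it is a set and which subconcepts of $\mathcal O$ it satisfies. The *sort* of an edge $(x,y)$ consists of the type of $x$, the label and the type of $y$. There are finitely many sorts.

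*Step 1: hubs and kinds.* An element is *$s$-heavy* if it has infinitely many outgoing edges of sort $s$. Let $F$ consist of the named elements and of the $s$-heavy elements for those sorts $s$ that have only finitely many of them. Then $F$ is finite.

For $x,y\notin F$, define the *mark* $\mu(x,y)$ to be $K$ if $\mathrm{mem}(x)=K\cup\{y\}$ with $K\subseteq F$, and to be $*$ if there is no such $K$. The *kind* of an edge $(x,y)$ of sort $s$ with both ends outside $F$ is

$$(s,\ \mu(x,y),\ \mu(y,x)).$$

There are finitely many kinds, and reversing edges gives an involution on them.

We claim that if a kind $k$ has infinitely many edges, then these edges have infinitely many sources. For a fixed $K\subseteq F$, the relation $\mu(x,y)=K$ is a partial injection, because $\mathcal I$ is Boffa. So each element lies on only finitely many edges that have a mark other than $*$. If the claim fails, some $x\notin F$ has infinitely many outgoing edges of kind $k$. Then $k=(s,*,*)$ and $x$ is $s$-heavy. As $x\notin F$, there are infinitely many $s$-heavy elements outside $F$. Each of them has an outgoing edge of kind $k$, since only finitely many of its edges end in $F$ or have a mark other than $*$. This proves the claim.

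*Step 2: the blueprint.* We keep only the kinds with infinitely many edges, and call their edges the *links of $\mathcal I$*. Let $d_k(x)$ be the minimum of $m$ and the number of outgoing links of $x$ of kind $k$. The *profile* of $x$ consists of its type, the labels of $(x,f)$ for $f\in F$, and the numbers $d_k(x)$. There are finitely many profiles. The core is the finite set consisting of:

- the elements of $F$;
- the ends of the edges that lie outside $F$ and are not links;
- the members of those $f\in F$ that have finitely many members;
- the elements whose profile occurs only finitely often.

Each core element has its own single colour, and the elements of $F$ are the hubs. The other elements are coloured by their profiles, and these colours are infinite. Concept names, individuals and the labels $\lambda(k)$ are taken from $\mathcal I$. The table $\rho$ records the labels left in $\mathcal I$ after deleting all links. It is well defined, because a remaining edge either has both ends in the core or has an end in $F$. The claim gives condition 4 of Definition 5.

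Let $\mathcal J$ be any realization. We identify its domain with that of $\mathcal I$, respecting colours. The two interpretations then differ only in their links.

*Step 3: $\mathcal J$ satisfies the axioms.* If $(x,y)$ is a link of kind $k$ in $\mathcal J$, then $d_k(x)>0$ and $d_{k^-}(y)>0$. So the $\mathcal I$-types of $x$ and $y$ are those recorded in $k$. Compute sorts in both interpretations using $\mathcal I$-types. For every element and every sort, the numbers of outgoing edges in $\mathcal I$ and in $\mathcal J$ are then equal or both at least $m$. By induction, every subconcept of $\mathcal O$ has the same extension in both, and atoms have no members in $\mathcal J$. Role inclusions hold because every label of an edge of $\mathcal J$ occurs in $\mathcal I$. The Abox and the Mbox hold because the edges at $F$ are unchanged.

*Step 4: $\mathcal J$ is Boffa.* Suppose that two sets $x\neq x'$ have the same set $Y$ of members in $\mathcal J$. Call an element *active* if it has an outgoing link whose label contains $\mathsf{has}$. The same elements are active in $\mathcal I$ and in $\mathcal J$, and an inactive element has the same members in both. So we may assume that $x$ is active, through a link $(x,y)$ of kind $k$ in $\mathcal J$ with $y\in Y$. Then $x,y\notin F$, $x\neq y$, and $Y$ is finite. There are three cases.

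*(a) $Y=K\cup\{y\}$ with $K\subseteq F$.* Since $m\geq2$, the members of $x$ in $\mathcal I$ are also those in $K$ together with exactly one element outside $F$. Hence the first mark of $k$ is $K$. Since $d_{k^-}(y)>0$, there is a link $(z,y)$ of kind $k$ in $\mathcal I$. So $z$ is active and has members $Y$ in $\mathcal I$.

If $x'$ is inactive, then $x'$ and $z$ are different sets with the same members in $\mathcal I$, which is impossible. If $x'$ is active, then $(x',y)$ is a link of $\mathcal J$, and by the same argument its kind has first mark $K$. So $y$ has two incoming links with first mark $K$ in $\mathcal J$, and hence also in $\mathcal I$. Their sources in $\mathcal I$ have the same members, which is again impossible.

*(b) $Y$ contains some $y'\notin F\cup\{y\}$, and $x'\in F$.* Then $x'$ has the finite set $Y$ of members in $\mathcal I$, so $y$ and $y'$ are in the core. As $x$ is linked to $y$, it is outside the core. Hence the edge $(x,y')$ is also a link. Thus $y$ and $y'$ lie in the same tree, a contradiction.

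*(c) $Y$ contains some $y'\notin F\cup\{y\}$, and $x'\notin F$.* Deleting the link between $x$ and $y$ splits their tree in two. One part, $U$, has no core element. So $U$ has no loops, and the deleted link is the only connection in $\mathcal J$ between $U$ and the complement of $U\cup F$.

The walk $x,y',x',y$ avoids $F$ and has exactly one of its ends in $U$. Therefore one of its steps joins $x$ and $y$. Since $y'\neq y$ and $x'\neq x$, this forces $y'=x$ and $x'=y$. Then each of $x$ and $y$ is a member of itself, although one of them lies in $U$. This is a contradiction. ∎

**Theorem 1 (Decidability).** *Boffa-consistency of $\mathcal{ALCHIQM}^{\in}$-ontologies is decidable.*

*Proof.* Search in parallel for a first-order refutation of $\varphi_{\mathcal O}$, and for a blueprint $\beta$ with a proof of $\varphi_{\mathcal O}$ from $\mathrm{Th}(\beta)$. The first search succeeds exactly when $\mathcal O$ is inconsistent. If the second succeeds, $\mathcal O$ is consistent by Lemma 2. Conversely, if $\mathcal O$ is consistent, Lemma 3 gives a $\beta$ such that all countable models of $\mathrm{Th}(\beta)$ satisfy $\varphi_{\mathcal O}$. By the Löwenheim–Skolem and completeness theorems, the second search succeeds. ∎

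## 5 Undecidability under the Axioms of Finsler, Scott and Aczel

One reduction serves all three axioms. From now on we omit the superscript $\mathcal I$ when the model is clear.

We write $C\preceq D$ for the two axioms $C\sqsubseteq\exists f.D$ and $\top\sqsubseteq{\leq}1\,f^-.\top$, where $f$ is a new role name each time. They imply $|C|\leq|D|$. Whenever this inequality holds, they can be satisfied by choosing $f$. We write $C\simeq D$ for $C\preceq D$ together with $D\preceq C$.

The *numerals* of a Boffa structure are the empty set $\underline0$ and the sets $\underline{n+1}=\{\underline n\}$, as far as they exist. Let $\mathsf{Fin}$ consist of

$$\begin{array}{ll}
N\sqsubseteq\mathsf{Set}\sqcap{\leq}1\,\mathsf{has}.\top\sqcap\forall\mathsf{has}.N,\qquad & (N\sqcap\forall\mathsf{in}.\neg N)(e),\\
N\sqcap E\sqsubseteq\forall\mathsf{has}.\neg E, & N\sqcap\neg E\sqsubseteq\forall\mathsf{has}.E .
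\end{array}$$

**Lemma 4 (Finiteness).** *In every Finsler model of $\mathsf{Fin}$, the concept $N$ is finite.*

*Proof.* Suppose $N$ contains an infinite sequence with $\mathrm{mem}(x_j)=\{x_{j+1}\}$. If its terms are all different, the shift is an isomorphism from the cone of $x_0$ to that of $x_1$. Otherwise some $x_j$ lies on a cycle, and rotating the cycle is an isomorphism of cones that maps $x_j$ to $x_{j+1}$. In both cases Finsler's condition makes two consecutive terms equal. This is impossible, since $E$ alternates along the sequence.

So $N$ consists of numerals and is closed downwards. It contains $e$ but not the next numeral, and hence it is finite. ∎

The next axioms describe the rivers of Section 2. Let $\mathsf{Base}$ consist of

$$\begin{array}{lll}
o=_{\mathsf m}T,\qquad & ({\leq}1\,\mathsf{has}.\top)(o),\qquad & (T\sqcap\neg\mathsf{Set})(t),\\
r\sqsubseteq\mathsf{has}, & r\sqsubseteq\mathsf{in}, & \top\sqsubseteq{\leq}1\,r.\top\sqcap{\leq}1\,r^-.\top .
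\end{array}$$

Thus $T=\{t\}$ for an atom $t$, and $r$ is a partial injection that relates only sets belonging to each other. For concept names $H$, $C$ and $P$, let $\mathsf{Tri}(H,C,P)$ consist of

$$\begin{array}{l}
H\sqsubseteq C\sqcap\exists\mathsf{has}.T\sqcap\forall r^-.\bot,\\
C\sqsubseteq\forall r.C\sqcap{\leq}2\,\mathsf{has}.\top\sqcap(\exists r.\top\sqcup{\leq}1\,\mathsf{has}.\top),\\
P\sqsubseteq\exists\mathsf{has}.\top\sqcap\forall\mathsf{has}.H\sqcap{\leq}2\,\mathsf{has}.\top,\\
C\preceq P .
\end{array}$$

Put $\tau(k)=k(k+1)/2$.

**Lemma 5 (Triangular Numbers).** *In every Finsler model of $\mathsf{Base}\cup\mathsf{Tri}(H,C,P)$ in which $H$ is finite, $|C|=\tau(|H|)$.*

*Proof.* Let $k=|H|$. Each element of $P$ is a set of one or two elements of $H$. Since the model is Boffa, $|C|\leq|P|\leq k+\binom k2=\tau(k)$.

For $h\in H$, consider the maximal $r$-path $h=x_1,x_2,\dots$. The relation $r$ is a partial injection, and elements of $H$ have no $r$-predecessor. So the path has no repetitions, and paths from different elements of $H$ are disjoint. The path lies in $C$ and therefore has a finite number $n$ of elements.

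Put $x_0=t$. The role inclusions and the first axiom of $\mathsf{Tri}$ give $x_{j-1}\in\mathrm{mem}(x_j)$ for $1\leq j\leq n$, and $x_{j+1}\in\mathrm{mem}(x_j)$ for $1\le j<n$. The elements $x_0,\dots,x_n$ are all different, since $x_0$ is an atom. The second axiom now gives

$$\mathrm{mem}(x_j)=\{x_{j-1},x_{j+1}\}\quad(1\leq j<n),\qquad\mathrm{mem}(x_n)=\{x_{n-1}\}.\tag{1}$$

So if two elements of $H$ have paths of the same length, an isomorphism of cones maps one to the other and fixes $t$. By Finsler's condition they are equal. Hence the $k$ paths have different lengths, and $|C|\geq1+\dots+k=\tau(k)$. ∎

**Theorem 2 (Representation).** *For every recursively enumerable $W\subseteq\mathbb N$ there is an $\mathcal{ALCHIQM}^{\in}$-ontology $\mathcal O_W$ with an individual $q$ such that the following are equivalent for all $k\in\mathbb N$. Here $\mathcal O_W(k)$ is $\mathcal O_W$ with the assertion $({\geq}k\,\mathsf{has}.\top\sqcap{\leq}k\,\mathsf{has}.\top)(q)$ added.*

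1. *$k\in W$.*
2. *$\mathcal O_W(k)$ has a finite Aczel model.*
3. *$\mathcal O_W(k)$ has a Finsler model.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [13], $W$ is the set of values taken by one variable $u_0$ in the solutions over $\mathbb N$ of a polynomial equation with integer coefficients. Using auxiliary variables, write this equation as a finite system of equations $u=1$, $u+v=w$ and $uv=w$. Since

$$\tau(u+v)=\tau(u)+\tau(v)+uv,$$

we can replace the third form by $\tau(u)=w$.

The ontology $\mathcal O_W$ contains $\mathsf{Fin}$, $\mathsf{Base}$, an axiom $V_u\sqsubseteq N$ for each variable $u$, and $q=_{\mathsf m}V_{u_0}$. For each equation it also contains the following, with new concept names $X,H,C,P$ each time:

- for $u=1$, the axioms $V_u\simeq T$;
- for $u+v=w$, the axioms $V_w\sqcap X\simeq V_u$ and $V_w\sqcap\neg X\simeq V_v$;
- for $\tau(u)=w$, the axioms $\mathsf{Tri}(H,C,P)$, $H\simeq V_u$ and $C\simeq V_w$.

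Clearly 2 implies 3. Assume 3. All $V_u$ are finite by Lemma 4, and their sizes solve the system by Lemma 5. As $|V_{u_0}|=k$, we get 1.

Assume 1. Take a solution with $u_0=k$, and let $M\geq1$ bound its values. Start with an atom $t$ and, for each $n=1,\dots,M$, a separate chain of sets $x^n_1,\dots,x^n_n$ whose members are given by (1).

This structure is Aczel. Indeed, a bisimulation relates $t$ only to itself. So it preserves the length of the shortest descending path to $t$. It therefore also preserves the maximum of this length over the cone. For $x^n_j$ these two numbers are $j$ and $n$.

For each variable $u$, let $V_u$ be a subset of $\{\underline0,\dots,\underline M\}$ whose size is the value of $u$. Adjoin these numerals, all sets $\{x^n_1,x^{n'}_1\}$ with $1\leq n,n'\leq M$, and a set with members $V_{u_0}$, omitting any that are already present. By Lemma 1, the result is a finite Aczel structure. We interpret the other symbols as follows.

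- $N=\{\underline0,\dots,\underline M\}$, $E$ consists of the even numerals, and $e=\underline M$.
- $T=\{t\}$, $o=x^1_1$, and $r$ consists of the pairs $(x^n_j,x^n_{j+1})$.
- $q$ is the set with members $V_{u_0}$.
- For $u+v=w$, the concept $X$ is a subset of $V_w$ of size $|V_u|$.
- For $\tau(u)=w$, the concept $C$ is the union of the chains of length at most $|V_u|$. The concept $H$ consists of their first elements, and $P$ of the sets of one or two elements of $H$.

All the required inequalities between sizes hold, so the roles $f$ can be chosen as injections. This proves 2. ∎

**Corollary 1 (Undecidability).** *In $\mathcal{ALCHIQM}^{\in}$, Finsler-, Scott- and Aczel-consistency are undecidable, even for a fixed Tbox and Mbox. In each case the inconsistent ontologies are not recursively enumerable. The same holds if only finite models are allowed.*

*Proof.* Apply Theorem 2 to a set $W$ whose complement is not recursively enumerable. Each of these classes of models contains the finite Aczel models and is contained in the Finsler models. ∎

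In particular, for these three semantics no effective extension of the tableau rules of [15] can refute exactly the inconsistent ontologies, even if it is allowed to run forever on the consistent ones.

## 6 Scott's Axiom and the Continuum Hypothesis

Under Scott's axiom, two sets can differ merely because they have different numbers of members. We describe sets $a$ and $b$ that have no other way to differ. Their members are streams over the alphabet $\{a,b\}$, so the members can be told apart only if $a$ and $b$ can.

Let $\mathsf{Gap}_i$ consist of the following nine axioms.

$$\begin{array}{ll}
\textbf{Mbox} & a_i=_{\mathsf m}A_i,\qquad b_i=_{\mathsf m}B_i,\qquad l_i=_{\mathsf m}L_i\\
\textbf{Abox} & a_i\neq b_i,\qquad L_i(a_i),\qquad L_i(b_i),\qquad({\leq}2\,\mathsf{has}.\top)(l_i)\\
\textbf{Tbox} & A_i\sqsubseteq B_i,\qquad B_i\sqsubseteq\neg L_i\sqcap\exists\mathsf{has}.L_i\sqcap\exists\mathsf{has}.B_i\sqcap{\leq}2\,\mathsf{has}.\top
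\end{array}$$

**Lemma 6 (Gap).** *In every Scott model of $\mathsf{Gap}_i$ we have $|A_i|<|B_i|\leq2^{\aleph_0}$.*

*Proof.* We drop the index. The axioms give $L=\{a,b\}$ and $L\cap B=\emptyset$. So each $x\in B$ has exactly two members, $\mathrm{hd}(x)\in L$ and $\mathrm{tl}(x)\in B$. Let $w(x)\in L^\omega$ be the sequence whose $j$-th term is $\mathrm{hd}(\mathrm{tl}^j(x))$.

The identity together with the pairs $(x,y)\in B\times B$ such that $w(x)=w(y)$ is a bijective bisimulation, as we see by matching heads with heads and tails with tails. Hence $w$ is injective and $|B|\leq2^{\aleph_0}$.

Suppose $|A|=|B|$. Then $(L\times L)\cup(B\times B)$ is a bijective bisimulation. For a pair in $B\times B$ we again match heads and tails. For a pair in $L\times L$ any bijection between the members will do, because all of them lie in $B$. So $a=b$, contrary to the Abox. Since $A\subseteq B$, we conclude that $|A|<|B|$. ∎

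Let $\mathcal O_n$ consist of the two axioms

$$(B_0\sqcap\forall\mathsf{has}.\bot)(z),\qquad B_0\sqsubseteq{\leq}1\,\mathsf{has}.\top\sqcap\exists\mathsf{in}.B_0\tag{2}$$

and, for each $i=1,\dots,n$, of $\mathsf{Gap}_i$ and the three axioms

$$B_{i-1}\sqsubseteq\exists\mathsf{in}.P_i,\qquad P_i\sqsubseteq\exists\mathsf{has}.A_i\sqcap{\leq}1\,\mathsf{has}.B_{i-1},\qquad A_i\sqsubseteq{\leq}1\,\mathsf{in}.P_i .\tag{3}$$

This ontology has $12n+2$ axioms. It has no role inclusions, and its only roles are $\mathsf{has}$ and $\mathsf{in}$.

**Theorem 3 (The Size of the Continuum).** *For $n\geq1$, the ontology $\mathcal O_n$ is Scott-consistent if and only if $2^{\aleph_0}\geq\aleph_n$. Each of its Scott models has at least $\aleph_n$ elements.*

*Proof.* Consider a Scott model. By (2), the concept $B_0$ contains $z,\{z\},\{\{z\}\},\dots$. These are all different, because $z$ has no members.

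By (3), for each $x\in B_{i-1}$ we can choose $p\in P_i$ that contains $x$, and then $y\in A_i$ that belongs to $p$. The number restrictions say that $y$ determines $p$ and that $p$ determines $x$. So $|B_{i-1}|\leq|A_i|$. With Lemma 6 we obtain

$$\aleph_0\leq|B_0|<|B_1|<\dots<|B_n|\leq2^{\aleph_0},$$

and hence $\aleph_n\leq|B_n|\leq2^{\aleph_0}$.

Conversely, assume $\aleph_n\leq2^{\aleph_0}$. Choose sets $W_0\subseteq\dots\subseteq W_n$ of binary sequences, each sequence having infinitely many ones, with $|W_i|=\aleph_i$. Close each $W_i$ under deleting the first letter, which does not change its size.

We build a structure from $n$ disjoint blocks. Block $i$ consists of sets $a_i$, $b_i$ and $(i,w)$ for $w\in W_i$, with

$$\begin{array}{ll}
\mathrm{mem}(a_i)=\{i\}\times W_{i-1},\qquad & \mathrm{mem}((i,0w))=\{a_i,(i,w)\},\\
\mathrm{mem}(b_i)=\{i\}\times W_i, & \mathrm{mem}((i,1w))=\{b_i,(i,w)\}.
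\end{array}$$

We check that this structure is Scott. Let $Z$ be a bijective bisimulation. Related elements have equally many members, and the same numbers of members occur in their cones. The cone of any element of block $i$ lies in that block and contains $b_i$, so the largest number that occurs in it is $\aleph_i$. Hence $Z$ relates only elements of the same block.

In block $i$, only $a_i$ has $\aleph_{i-1}$ members and only $b_i$ has $\aleph_i$ members. So each of them is related only to itself. It follows that if $(i,w)$ is related to $(i,w')$, then $w$ and $w'$ have the same first letter and their tails are related. By induction they agree on all letters. Thus $Z$ is contained in the identity.

Put $A_i=\mathrm{mem}(a_i)$, $B_i=\mathrm{mem}(b_i)$ and $L_i=\{a_i,b_i\}$. Adjoin sets $l_i$ with members $L_i$, and all numerals. Let $B_0$ consist of the numerals, and let $z=\underline0$. The concepts $B_{i-1}$ and $A_i$ are disjoint and both have size $\aleph_{i-1}$. Choose a bijection $g_i:B_{i-1}\to A_i$, and let $P_i$ consist of the sets $\{x,g_i(x)\}$ for $x\in B_{i-1}$, adjoining those not yet present. All axioms hold, and the structure is Scott by Lemma 1. ∎

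**Corollary 2.** *The ontology $\mathcal O_1$ is Scott-consistent but has no countable Scott model. The ontology $\mathcal O_2$, which has 26 axioms, is Scott-consistent if and only if the continuum hypothesis fails. So if ZFC is consistent, it neither proves nor refutes that $\mathcal O_2$ is Scott-consistent.*

The last sentence uses the independence of the continuum hypothesis, due to Gödel and Cohen [10]. We finish with two limits on this phenomenon.

**Theorem 4 (Absoluteness).** *Let $\mathcal O$ be an $\mathcal{ALCHIQM}^{\in}$-ontology.*

1. *If $\mathcal O$ has a Boffa (respectively Aczel) model, it has a countable one. Forcing changes neither its Boffa-consistency nor its Aczel-consistency.*
2. *A Scott model of $\mathcal O$ remains one in every forcing extension that preserves cardinals. Hence, if ZFC is consistent, it does not prove that $\mathcal O$ is Scott-consistent exactly when the continuum hypothesis holds.*

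*Proof.* In a membership structure, put $Z_0=\Delta\times\Delta$. Let $Z_{\alpha+1}$ consist of the pairs in $Z_\alpha$ that satisfy the condition of Definition 2 with respect to $Z_\alpha$, and take intersections at limit ordinals. The sequence stabilizes at the largest bisimulation. With the bijective condition, it stabilizes at the largest bijective bisimulation.

(1) Boffa-consistency is the satisfiability of the first-order sentence $\varphi_{\mathcal O}$, so both claims hold for it.

In an Aczel model, each pair of different elements has a *rank*, namely the least $\alpha$ such that the pair is not in $Z_{\alpha+1}$. Any two different sets $x,y$ have the following property: one of them has a member $u$ such that, for every member $v$ of the other, $u\neq v$ and $(u,v)$ has smaller rank than $(x,y)$.

Expand the model by the four-place relation that compares ranks, and take a countable elementary substructure. The property is now first-order, so it holds in the substructure, where we keep the original ranks. If a bisimulation of the substructure related different elements, a pair of least rank among them would contradict the property. So the substructure is an Aczel model.

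Thus Aczel-consistency says that there is a model, on a subset of $\mathbb N$, in which every bisimulation is contained in the identity. This is a $\Sigma^1_2$ sentence. By Shoenfield's theorem, such sentences have the same truth value in all forcing extensions [10].

(2) Use the bijective sequence. By induction, each $Z_\alpha$ is an equivalence relation. So it contains a bijection from $\mathrm{mem}(x)$ onto $\mathrm{mem}(y)$ exactly when each of its classes meets these two sets in equally many elements. An extension with the same cardinals therefore computes the same sequence, which still reaches the identity. For the last claim, adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis preserves cardinals and makes the hypothesis false [10]. ∎

## 7 Conclusions and Future Work

The choice of an anti-foundation axiom does not affect consistency in $\mathcal{ALCQM}$. For $\mathcal{ALCHIQM}^{\in}$ we have obtained the following picture.

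| | Boffa | Finsler | Scott | Aczel |
|---|---|---|---|---|
| Consistency is decidable | yes | no | no | no |
| Countable models suffice | yes | not settled here | no | yes |
| Consistency is invariant under forcing | yes | not settled here | no | yes |

Three further questions remain. The procedure of Theorem 1 comes with no complexity bound. The proof of Theorem 2 uses the role inclusions $r\sqsubseteq\mathsf{has}$ and $r\sqsubseteq\mathsf{in}$, and we do not know whether undecidability persists without role inclusions. Finally, Aczel-consistency is $\Sigma^0_1$-hard by Theorem 2 and belongs to $\Sigma^1_2$ by the proof of Theorem 4, but we have not determined its exact degree.

## References

1. P. Aczel. *Non-Well-Founded Sets*. CSLI Lecture Notes 14, 1988.
2. B. Adam-Day, J. Howe, R. Mennuni. On double-membership graphs of models of Anti-Foundation. arXiv:1908.02708.
3. J. Barwise, L. Moss. *Vicious Circles*. CSLI Publications, 1996.
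4. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. arXiv:2106.15250.
5. A. S. Daghighi, M. Golshani, J. D. Hamkins, E. Jeřábek. The foundation axiom and elementary self-embeddings of the universe. arXiv:1311.0814.
6. L. Giordano, A. Policriti. Adding the power-set to description logics. arXiv:1902.09844.
7. R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. *Information and Computation* 174, 2002.
8. E. Grädel, M. Otto, E. Rosen. Two-variable logic with counting is decidable. *LICS*, 306–317, 1997.
9. H. Herre, M. Krynicki, A. Pinus, J. Väänänen. The Härtig quantifier: a survey. *Journal of Symbolic Logic* 56, 1991.
10. T. Jech. *Set Theory*, third edition. Springer, 2003.
11. P. Kubincová, J. Kľuka, M. Homola. Expressive description logic with instantiation metamodelling. *KR*, 2016.
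12. M. Martínez, E. Rohrer, P. Severi. Complexity of the description logic ALCM. *KR*, 2016. arXiv:1511.03749.
13. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
14. B. Motik. On the properties of metamodeling in OWL. *Journal of Logic and Computation* 17, 2007.
15. R. Motz, E. Rohrer, P. Severi. Reasoning for ALCQ extended with a flexible meta-modelling hierarchy. arXiv:1410.7953.
16. R. Motz, E. Rohrer, P. Severi. The description logic SHIQ with a flexible meta-modelling hierarchy. *Journal of Web Semantics* 35, 2015.
17. S. Rudolph, B. Glimm. Nominals, inverses, counting, and conjunctive queries or: why infinity is your friend! *Journal of Artificial Intelligence Research* 39, 2010.
18. J. Zalewski, P. Hitzler. A case for extensional non-wellfounded metamodeling. *LPAR 2024 Complementary Volume*, Kalpa Publications in Computing 18, 163–178, 2024.
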